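# A Critical Lipschitz Constant for Improving on the Product-Limit Quantile

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed quantile is to be estimated from $n$ randomly right-censored lifetimes, the censoring distribution being Lipschitz. This paper determines how much any estimator can be guaranteed to improve on the mean square error of the product-limit quantile, over a shrinking neighborhood of a given positive Lipschitz hazard. The improvement is measured in observations. If the log hazard ratio has Lipschitz constant at most $L$, the improvement has order $n^{2/3}$ for $L<L_*$ and order $n^{1/2}$ for $L\ge L_*$, where $L_*$ is explicit. On sufficiently small neighborhoods its order throughout the transition is $n^{1/2}+(1-L/L_*)_+^{4/3}n^{2/3}$. If the log hazard ratio is Hölder with exponent $\beta\in(1/2,1)$, the improvement is asymptotic to an explicit constant times $\{n/((1-\beta)\log n)\}^{1/2}$, and kernel quantile estimators come arbitrarily close to that constant.

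*Key words:* deficiency, second-order minimax estimation, kernel quantile estimator, random censorship, phase transition.

## 1. INTRODUCTION AND PRELIMINARIES

Let $F$ be a distribution function with quantile function $Q(p)=\inf\{x:F(x)\ge p\}$. The sample quantile estimates $Q(p)$ efficiently to first order, but averaging neighboring order statistics can improve it at second order. Under differentiability assumptions, Reiss (1980) and Falk (1984) showed that its deficiency, in the sense of Hodges and Lehmann (1970), tends to infinity. Sheather and Marron (1990) studied the choice of bandwidth.

For censored data, Padgett (1986) smoothed the product-limit quantile function with a kernel, following a suggestion of Parzen (1979). Lio and Padgett (1985) proved that this estimator is asymptotically normal and converges in mean square. Ghorai and Rejtő (1990) and Xiang (1995) obtained deficiency results for it. These papers treat particular estimators. They leave open how much the best estimator can gain, and how much smoothness a gain requires.

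More is known for the distribution function. Golubev and Levit (1996) developed a second-order minimax theory. Berg and Politis (2009) obtained deficiencies of order $n^{2\beta/(2\beta+1)}$ for every degree $\beta>0$ of Fourier smoothness, with no threshold.

It is shown here that for a quantile there is a threshold, and that it lies at a particular value of the Lipschitz constant. The results include the uncensored case.

Let the lifetimes $X_i^0$ be independent with distribution $F$, survival function $S$, hazard $\lambda$ and cumulative hazard $\Lambda$. Let the censoring times $U_i$ be an independent sample from $H$. The data $\mathcal D$ consist of $X_i=\min(X_i^0,U_i)$ and $\Delta_i=1\{X_i^0\le U_i\}$, $i\le n$. Fix $p\in(0,1)$ and put
$$\xi=Q(p),\qquad R=S(1-H),\qquad J=\int_0^\xi \frac{\lambda}{R}\,dx .$$
Fix also a time $\tau$, a reference hazard $\lambda_0$ and radii $r_n$. The following conditions hold throughout.

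**(F.1)** $\lambda_0$ is positive and Lipschitz on $[0,\tau]$, and its $p$-quantile $\xi_0$ lies in $(0,\tau)$.

**(H.1)** $H$ is Lipschitz on $[0,\tau]$, with $H(0)=0$ and $H(\tau)<1$.

**(r.1)** $r_n\to0$ and $n^{1/5}r_n\to\infty$.

Write $\lambda_*,R_*,J_*$ for the values of $\lambda(\xi),R(\xi),J$ when $\lambda=\lambda_0$, and define
$$\sigma^2=\frac{J_*}{\lambda_*^2},\qquad L_*=\frac{\lambda_*}{2R_*J_*}. \tag{1.1}$$
For $1/2<\beta\le1$, let $\Sigma_n(\beta,L)$ be the set of hazards that equal $\lambda_0e^\theta$ on $[0,\tau]$, where
$$\|\theta\|_\infty\le r_n,\qquad |\theta(x)-\theta(y)|\le L|x-y|^\beta .$$

Let $\hat F$ be the product-limit estimator, $\hat Q(u)=\inf\{x:\hat F(x)\ge u\}\wedge\tau$, and $\hat\xi=\hat Q(p)$. The truncation affects $\hat\xi$ with exponentially small probability and makes moment assumptions unnecessary. For an estimator $T$, define
$$d_n(T,\lambda)=\frac{n^2}{\sigma^2}\left\{E_\lambda(\hat\xi-\xi)^2-E_\lambda(T-\xi)^2\right\},\qquad D_n(\beta,L)=\sup_T\inf_{\lambda\in\Sigma_n(\beta,L)}d_n(T,\lambda).$$
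The mean square error of $\hat\xi$ is asymptotic to $\sigma^2/n$, so $d_n$ expresses the improvement in observations. The supremum is over all estimators, which may depend on the class and on $H$.

For fixed $L>0$, Sections 3 and 4 prove that
$$D_n(1,L)\asymp\begin{cases}n^{2/3},&L<L_*,\\ n^{1/2},&L\ge L_*,\end{cases}\qquad D_n(\beta,L)\sim\frac1{\pi R_*J_*^{1/2}}\left\{\frac n{(1-\beta)\log n}\right\}^{1/2}\quad(\tfrac12<\beta<1).$$
Section 3 also resolves the transition at $L_*$ when $r_n=o(n^{-1/8})$. Section 2 gives the required bound for the kernel estimator.

The origin of $L_*$ can be described informally. The least favorable direction for estimating $\xi$, in the sense of Stein (1956), has a jump at $\xi$. Moving in that direction moves $\xi$, and the jump moves with it. The accumulated perturbation is therefore continuous, with a kink whose slopes can be arranged to be $\pm L_*$. If the class admits such a kink, it contains a long path along which smoothness gives almost no extra information about $\xi$. A parametric precedent is Fisher's (1925) finding that the median of a double exponential sample loses information of order $n^{1/2}$. The logarithm of that density has a kink of exactly the critical size.

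The counting process notation follows Andersen et al. (1993). Let
$$N(x)=\sum_i\Delta_i1\{X_i\le x\},\qquad Y(x)=\sum_i1\{X_i\ge x\},\qquad M=N-\int_0^\cdot Y\lambda\,dx=\sum_iM_i,$$
$$\hat\Lambda=\int_0^\cdot \frac{dN}Y,\qquad W=\int_0^\cdot\frac{dM}{nR}.$$
The martingale $W$ is held constant outside $[0,\tau]$.

The notation $Z_n=\tilde O(a_n)$ means that $\|Z_n\|_k=O(n^\eta a_n)$ for every $k\ge1$ and $\eta>0$. Such bounds are preserved by conditional expectations and by maxima over polynomially many terms, and they can be multiplied. Events whose probability is $O(n^{-k})$ for all $k$ are discarded without comment, since every variable that is integrated has polynomially bounded moments. All bounds are uniform over $\Sigma_n(\beta,L)$ for bounded $L$. The letters $c,C$ denote positive constants, and auxiliary symbols are local to each section.

**LEMMA 1.1.** *Let $1/n\le\rho\le\tau$. The following hold uniformly on $[0,\tau]$.*

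*(a) $Y/n-R=\tilde O(n^{-1/2})$. Over intervals of length at most $\rho$, the increments of $N$ are $\tilde O(n\rho)$ and those of $W$ are $\tilde O((\rho/n)^{1/2})$.*

*(b) On the event $Y(\tau)\ge nR(\tau)/2$, the increments of $\hat\Lambda-\Lambda-W$ and of $-\log(1-\hat F)-\Lambda-W$ over such intervals are $\tilde O(\rho^{1/2}/n)$.*

*(c) $\hat\xi-\xi=\tilde O(n^{-1/2})$ and $\Lambda(\hat\xi)-\Lambda(\xi)=-W(\hat\xi)+\tilde O(n^{-1})$. The remainder $\hat\xi-\xi+W(\xi)/\lambda(\xi)$ is $\tilde O(n^{-3/4})$, and its second moment is $O(n^{-3/2})$.*

**PROOF.** Part (a) follows from Bernstein's inequality on a grid of mesh $1/n$. Monotonicity of $Y$, of $N$ and of the compensator controls the gaps.

On the event in (b), $\hat\Lambda-\Lambda-W=\int\{1/Y-1/(nR)\}\,dM$. The integrand is predictable and $\tilde O(n^{-3/2})$, so the quadratic variation over an interval of length $\rho$ is $\tilde O(\rho/n^2)$. Burkholder's inequality gives the first claim. The second follows because each jump of $-\log(1-\hat F)-\hat\Lambda$ is $O(n^{-2})$.

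The jumps of $\hat F$ are $O(1/n)$, so (b) gives the first two claims of (c). Hence
$$\hat\xi-\xi=-W(\hat\xi)/\lambda(\xi)+\tilde O(n^{-(1+\beta)/2}). \tag{1.2}$$
By (a), $W(\hat\xi)-W(\xi)=\tilde O(n^{-3/4})$. Since $\hat\xi$ is a bounded stopping time, $EW(\hat\xi)^2\le C/n$, and so $E|\hat\xi-\xi|\le Cn^{-1/2}$. Optional stopping then gives $E\{W(\hat\xi)-W(\xi)\}^2\le Cn^{-1}E|\hat\xi-\xi|\le Cn^{-3/2}$. ∎

Upper bounds on $D_n$ will come from priors. The posterior mean minimizes the Bayes risk, so every prior on $\Sigma_n(\beta,L)$ gives
$$D_n(\beta,L)\le n^2\sigma^{-2}\,E\big(E[\hat\xi-\xi\mid\mathcal D]\big)^2. \tag{1.3}$$

The priors use families $\lambda^t$ that agree beyond $\tau$ and for which $\log\lambda^t(x)$ is Lipschitz in $t$. The score of such a family is $\dot\ell=\int\partial_t\log\lambda^t\,dM$. The density $\varpi$ of $t$ will be proportional to $\exp\{-1/(1-x^2)\}$, rescaled from $(-1,1)$ to an interval of length $2A$. Then $\|\varpi'/\varpi\|_k=O(1/A)$ for each $k$. Integration by parts, as in the van Trees inequality (Gill and Levit, 1995), gives
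$$E\big[f'(t)+f(t)\{\dot\ell+\varpi'(t)/\varpi(t)\}\mid\mathcal D\big]=0 \tag{1.4}$$
for every Lipschitz $f$, which may depend on $\mathcal D$.

## 2. MEAN SQUARE ERROR OF THE KERNEL ESTIMATOR

Padgett's estimator is
$$Q_n(v)=\int_0^1\hat Q(u)K_h(u-v)\,du,\qquad K_h=h^{-1}K(\cdot/h).$$
It will be evaluated at $\hat p=\{\hat F(\hat\xi)+\hat F(\hat\xi-)\}/2=p+\tilde O(1/n)$, which removes the effect of the overshoot of $\hat F$ at $\hat\xi$. The kernel is of the flat-top type used by Berg and Politis (2009).

**(K.1)** The Fourier transform $\kappa$ of $K$ is even, infinitely differentiable and $[0,1]$-valued. It equals 1 on $[-1,1]$ and vanishes outside $[-\omega_K,\omega_K]$, where $1<\omega_K\le2$.

**THEOREM 2.1.** *Suppose (K.1) holds and $1/2<\beta\le1$. Let $h=(1-p)(J_*/n)^{1/2}/\Omega$, where $1\le\Omega\le(\log n)^{1/2}$. Then, uniformly in $\Omega$ and in $\lambda\in\Sigma_n(\beta,L)$,*
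$$d_n(Q_n(\hat p),\lambda)\ge\frac{(1-o(1))\,n^{1/2}}{\pi\omega_KR_*J_*^{1/2}\,\Omega}-Cn^{1-\beta/2}\Omega^2e^{-(1-o(1))\Omega^2/2}.$$

The proof rests on an expansion of the estimator. Continue $Q$ linearly outside a fixed neighborhood of $p$, so that $q=Q'$ is bounded and $\beta$-Hölder on the line. Put $b=K_h*Q-Q$. Then $|b|\le Ch^{1+\beta}$ and $|b'|\le Ch^\beta$. Define also
$$V=F(\hat\xi),\qquad \Xi_u=W(\hat Q(u))-W(\hat\xi),\qquad \Xi=\int_0^1K_h(u-p)\,\Xi_u\,du .$$

**LEMMA 2.1.** *Under the conditions of Theorem 2.1, $\Xi=\tilde O(n^{-3/4})$ and*
$$Q_n(\hat p)-\hat\xi=b(V)-\Xi/\lambda(\xi)+\tilde O(n^{-3/4-\beta/2}).$$

**PROOF.** Because $K$ decreases faster than any power, only $|u-p|\le n^{\eta-1/2}$ matters, for arbitrarily small $\eta>0$. The resulting factors $n^{C\eta}$ are absorbed in $\tilde O$.

Write $u^+=\hat F(\hat Q(u))$. By Lemma 1.1, $\hat Q(u)-\hat\xi=\tilde O(n^{-1/2})$, $\Xi_u=\tilde O(n^{-3/4})$, and
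$$\Lambda(\hat Q(u))-\Lambda(\hat\xi)=\log\frac{1-p^+}{1-u^+}-\Xi_u+\tilde O(n^{-5/4}). \tag{2.1}$$
Let $\varrho=S(\hat\xi)/(1-p^+)=1+\tilde O(n^{-1/2})$. Exponentiating (2.1) gives $F(\hat Q(u))=V+u-\hat p+e_u$, where
$$e_u=\varrho(u^+-p^+)-(u-\hat p)-(1-p)\Xi_u+\tilde O(n^{-5/4})=\tilde O(n^{-3/4}).$$
Therefore
$$\hat Q(u)=Q(V+u-\hat p)+q(p)e_u+\tilde O(n^{-3/4-\beta/2}). \tag{2.2}$$

It remains to integrate (2.2) against $K_h(u-\hat p)$. Let $j(u)$ be the jump of $\hat F$ at $\hat Q(u)$, and write
$$u^+-p^+=\{u^+-u-j(u)/2\}+(u-\hat p)+\{j(u)-j(p)\}/2 .$$
The first term is $O(1/n)$ and has integral zero over each interval of constancy of $\hat Q$. These intervals have length $O(1/n)$, so the term contributes $O(n^{-2}\|K_h'\|_1)=\tilde O(n^{-3/2})$. The second term contributes nothing, by symmetry.

The jump at an uncensored time $x$ is $\{1-\hat F(x-)\}/Y(x)$. Hence $nj(u)=1/\{1-H(\xi)\}+\tilde O(n^{-1/2})$, and the third term also contributes $\tilde O(n^{-3/2})$. Replacing $\hat p$ by $p$ in the integral of $\Xi_u$ costs $\tilde O(n^{-5/4})$. Since $(1-p)q(p)=1/\lambda(\xi)$, the lemma follows. ∎

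**PROOF OF THEOREM 2.1.** By Lemma 2.1 and (1.2), the difference of the two mean square errors is
$$\frac{-2E[\Xi W(\hat\xi)]-E\Xi^2}{\lambda(\xi)^2}+\frac{2E[b(V)W(\hat\xi)]}{\lambda(\xi)}+\tilde O(n^{-5/4-\beta/2}). \tag{2.3}$$
As $\beta>1/2$, the remainder is smaller than $n^{-3/2}$ by a power of $n$.

The $\hat Q(u)$ are bounded stopping times increasing in $u$, so $W(\hat Q(u))$ is a martingale in $u$. Thus $E[\Xi_uW(\hat\xi)]=-E\Xi_u^2\,1\{u<p\}$. By (2.1) and Lemma 1.1(a), for $u'<u$ in the relevant range,
$$E(\Xi_u-\Xi_{u'})^2=E\int_{\hat Q(u')}^{\hat Q(u)}\frac{Y\,d\Lambda}{n^2R^2}=\frac{u-u'}{n(1-p)R(\xi)}+\tilde O(n^{-7/4}).$$
By polarization and the symmetry of $K$, the first numerator in (2.3) is $h\psi_K/\{n(1-p)R(\xi)\}+\tilde O(n^{-7/4})$, where
$$\psi_K=\frac12\iint|y-y'|K(y)K(y')\,dy\,dy'=\frac1{2\pi}\int\frac{1-\kappa(\omega)^2}{\omega^2}\,d\omega\ge\frac1{\pi\omega_K}.$$
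Multiplication by $n^2/\{\sigma^2\lambda(\xi)^2\}$ gives the first term of the theorem.

For the second term of (2.3), let $\zeta=-(1-p)W(\xi)$. This is an average of independent bounded centered variables, with variance $s^2=(1-p)^2J/n$. Both $V-p$ and $-(1-p)W(\hat\xi)$ equal $\zeta+\tilde O(n^{-3/4})$. The $L^1$ Berry–Esseen theorem bounds the Wasserstein distance from a standardized sum of $n$ such variables to the normal law by $Cn^{-1/2}$ (Chen, Goldstein and Shao, 2011, Chapter 4). So there is a coupling with a standard normal $Z$ for which $E|\zeta-sZ|\le C/n$. The bounds on $b$ and $b'$ now give
$$-(1-p)E[b(V)W(\hat\xi)]=E[sZ\,b(p+sZ)]+\tilde O(n^{-5/4-\beta/2}).$$

Gaussian integration by parts shows that
$$E[sZ\,b(p+sZ)]=s^2Eb'(p+sZ)=s^2\int\{q(p+sx)-q(p)\}\,m(x)\,dx,$$
where $m$ has Fourier transform $\{\kappa(h\omega/s)-1\}e^{-\omega^2/2}$. This transform vanishes for $|\omega|\le s/h=(1+o(1))\Omega$. The Cauchy–Schwarz inequality and Plancherel's identity give
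$$\int(1+|x|)|m(x)|\,dx\le C\|(1+x^2)m\|_2\le C\Omega^2e^{-(1-o(1))\Omega^2/2}.$$
Since $|q(p+sx)-q(p)|\le Cs^\beta(1+|x|)$, the theorem follows. ∎

## 3. THE CRITICAL LIPSCHITZ CONSTANT

**THEOREM 3.1.** *Let $L_n$ be bounded away from zero and infinity, and put $\varepsilon_n=(1-L_n/L_*)_+$. Suppose either that $L_n$ does not depend on $n$, or that $r_n=o(n^{-1/8})$. Then*
$$D_n(1,L_n)\asymp n^{1/2}+\varepsilon_n^{4/3}n^{2/3}.$$

The two terms balance when $L_*-L_n$ is of order $n^{-1/8}$. Without censoring, $L_*=f_0(\xi_0)/\{2p(1-p)\}$, where $f_0$ is the reference density. For unit exponential lifetimes and exponential censoring at rate $c$,
$$L_*=\frac{1+c}{2\{1-(1-p)^{1+c}\}}.$$

The proof combines Theorem 2.1 with two lemmas. The first bounds the gain of every estimator.

**LEMMA 3.1.** *Fix $c_0\in(0,1)$. If $n^{-1/8}\le\varepsilon\le1-c_0$, then $D_n(1,(1-\varepsilon)L_*)\le C\varepsilon^{4/3}n^{2/3}$ for large $n$.*

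**PROOF.** Put
$$h=(n\varepsilon^2)^{-1/3},\qquad A=c_0h/8,\qquad w=\min(2\varepsilon,1).$$
Then $h\le n^{-1/4}\le\varepsilon^2$ and $w-\varepsilon\ge c_0\varepsilon$. Write $z=x-\xi_0$ and $\chi(u)=\min\{1,(1-u)_+\}$, and let $R_0$ be the function $R$ under $\lambda_0$. For $|t|\le A$, define $\lambda^t=\lambda_0e^{\theta^t}$ by
$$\theta^t(x)=(1-w)L_*(A-|z|)_+-\frac{2L_*R_*}{R_0(x)}\Big\{(1-w)\int_0^t1\{z\le u\}\,du+wt\,\chi(z/h)\Big\}.$$
Only a fraction $w$ of the jump in the least favorable direction has been smoothed. The rest travels with $t$.

Clearly $\|\theta^t\|_\infty=O(h)=o(r_n)$. The $z$-derivative of the integral is $1\{z<0\}-1\{z<t\}$. Hence, almost everywhere,
$$\partial_x\theta^t=(1-w)L_*\,\mathrm{sgn}(t-z)1\{|z|<A\}-2L_*w\,\frac th\,\chi'(z/h)+O(h).$$
Its absolute value is at most $L_*(1-w+c_0\varepsilon/2)+O(\varepsilon h^{1/2})$, which is at most $(1-\varepsilon)L_*$ for large $n$. So the family lies in the class.

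For $z\le-A$, (1.1) gives $\theta^t=-t\lambda_*/(J_*R_0)$. Therefore the cumulative hazard of $\lambda^t$ at $\xi_0+t$ is $-\log(1-p)+O(h^2)$, and its quantile is $\xi=\xi_0+t+O(h^2)$. Again by (1.1),
$$-\frac{W(\xi)}{\lambda^t(\xi)}-\frac{\sigma^2}n\dot\ell=\frac1n\int\left\{\frac{(1-w)1\{z\le t\}+w\chi(z/h)}{\lambda_*R_0(x)}-\frac{1\{x\le\xi\}}{\lambda^t(\xi)R(x)}\right\}dM(x).$$
The integrand is a sum of three terms. One is $O(h)$ everywhere, one is $O(w)$ on an interval of length $O(h)$, and one is $O(1)$ on an interval of length $O(h^2)$. The right side thus has second moment $O((\varepsilon^2h+h^2)/n)=O(\varepsilon^2h/n)$.

Give $t$ the prior $\varpi$ on $[-A,A]$. By (1.4) with $f=1$, $\|E[\dot\ell\mid\mathcal D]\|_2\le C/h$. Together with Lemma 1.1(c), this gives
$$E\big(E[\hat\xi-\xi\mid\mathcal D]\big)^2\le C\big(n^{-3/2}+\varepsilon^2h/n+n^{-2}h^{-2}\big)\le Cn^{-2}h^{-2}.$$
The lemma follows from (1.3). ∎

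The matching estimator is nonlinear. Its motivation is that, when $L=(1-\varepsilon)L_*$, the function $\theta(x)+L_*|x-\xi|$ has its minimum at $\xi$ and slopes of size at least $\varepsilon L_*$. This locates $\xi$ a second time, to within about $(n\varepsilon^2)^{-1/3}$.

Let $k$ be a smooth even probability density supported on $[-1,1]$, and let $k_h=h^{-1}k(\cdot/h)$ and $\Psi(u)=2\int_0^uk$. With $h=B(n\varepsilon^2)^{-1/3}$, define
$$\hat m(y)=\int_0^\tau k_h'(y-x)\frac{d\hat\Lambda(x)}{\lambda_0(x)},\qquad G(z,m)=\int_{-1}^1\tanh\frac{m(z+hu)+L_*\Psi(u)}\varepsilon\,du,$$
$$T_n=\hat\xi-\frac\gamma{nh}\,G(\hat\xi,\hat m). \tag{3.1}$$

**LEMMA 3.2.** *There are positive constants $B,B_1,\gamma,c$ with the following property. If $B_1n^{-1/8}\le\varepsilon<1$ and $r_n=o(\varepsilon)$, then for large $n$,*
$$d_n(T_n,\lambda)\ge c\,\varepsilon^{4/3}n^{2/3}\quad\text{for all }\lambda\in\Sigma_n(1,(1-\varepsilon)L_*).$$

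**PROOF.** Take $B,B_1\ge1$. The constants $C$ below do not depend on them. The definition of $h$ gives
$$n^{-1/3}\le h\le BB_1^{-2/3}n^{-1/4},\qquad h\varepsilon\ge n^{-3/8},\qquad h/\varepsilon\to0. \tag{3.2}$$
It suffices to prove that, for some $c_1>0$,
$$nh\,E[(\hat\xi-\xi)G(\hat\xi,\hat m)]\ge c_1 . \tag{3.3}$$
Indeed $|G|\le2$, so the choice $\gamma=c_1/4$ then gives $d_n\ge c_1^2/(4\sigma^2h^2)$.

*Derivatives of $G$.* Substitute $y=z+hu$ in the definition of $G$, and put
$$w(y)=\frac{1\{|y-z|\le h\}}{h\varepsilon}\,\mathrm{sech}^2\frac{m(y)+L_*\Psi((y-z)/h)}\varepsilon .$$
Then $\int w\le2/\varepsilon$. The derivative of $G$ with respect to $m$ in direction $\mu$ is $\int w\mu$, and
$$\partial_zG=\frac1h\left\{\tanh\frac{L_*+m(z+h)}\varepsilon+\tanh\frac{L_*-m(z-h)}\varepsilon\right\}-2L_*\int w(y)k_h(y-z)\,dy. \tag{3.4}$$
In particular $|\partial_zG|\le C/(h\varepsilon)$.

*Reduction to independent sums.* Define
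$$\zeta_i=-\frac1{\lambda(\xi)}\int_0^\xi\frac{dM_i}R,\qquad \mu_i(y)=\int_0^\tau k_h'(y-x)\frac{dM_i(x)}{\lambda_0(x)R(x)},\qquad m_0(y)=\int_0^\tau k_h'(y-x)e^{\theta(x)}dx .$$
Let bars denote averages over $i$, and put $\bar G=G(\xi+\bar\zeta,m_0+\bar\mu)$. Lemma 1.1(b) and integration by parts give $\|\hat m-m_0-\bar\mu\|_\infty=\tilde O(n^{-1}h^{-2})$. Hence, by Lemma 1.1(c) and (3.2),
$$G(\hat\xi,\hat m)-\bar G=\tilde O\Big(\frac{n^{-3/4}}{h\varepsilon}+\frac1{nh^2\varepsilon}\Big)=\tilde O(n^{-5/8}/h).$$
Using $E|\hat\xi-\xi-\bar\zeta|\le Cn^{-3/4}$ and exchangeability, the left side of (3.3) is at least
$$nh\,E[\zeta_1\bar G]-CBB_1^{-2/3}-o(1). \tag{3.5}$$

*Removal of the first observation.* The next step is the leave-one-out device of Stein's method. Put
$$z=\xi+\frac1n\sum_{i\ge2}\zeta_i,\qquad \nu=\frac1n\sum_{i\ge2}\mu_i,\qquad g(s)=G\Big(z+\frac{s\zeta_1}n,\ m_0+\nu+\frac{s\mu_1}n\Big).$$
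Then $g(1)=\bar G$, while $g(0)$ is independent of the bounded centered variable $\zeta_1$. Thus
$$E[\zeta_1\bar G]=E[\zeta_1g'(0)]+O\big(E\sup_{0\le s\le1}|g''(s)|\big).$$
By Hoeffding's inequality, the event $|z-\xi|>h$ can be discarded.

Let $I_i=h+1\{|X_i-\xi|\le4h\}$ and $I=1+(nh)^{-1}\sum_iI_i$, so that $EI^2\le C$. For $|y-\xi|\le3h$ and $j\le2$,
$$|\mu_i^{(j)}(y)|\le Ch^{-2-j}I_i,\qquad |m_0^{(j)}(y)|\le Ch^{-1-j}.$$
Differentiating twice in the original expression for $G$ gives $|g''|\le CI^2/(n^2\varepsilon^2h^4)$. Hence $nh\,E\sup|g''|\le CB^{-3}+o(1)$.

*The main term.* By independence,
$$nE[\zeta_1g'(0)\mid z,\nu]=E\zeta_1^2\;\partial_zG+\int w(y)\,E[\zeta_1\mu_1(y)]\,dy, \tag{3.6}$$
where $\partial_zG$ and $w$ are evaluated at $(z,m_0+\nu)$. Here $E\zeta_1^2=\sigma^2+O(r_n)$. Since $e^\theta/R$ is Lipschitz, integration by parts gives
$$E[\zeta_1\mu_1(y)]=-\frac1{\lambda(\xi)}\int_0^\xi k_h'(y-x)\frac{e^{\theta(x)}}{R(x)}\,dx=\frac{k_h(y-\xi)}{\lambda_0(\xi)R(\xi)}+O(1).$$
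By (1.1), $2L_*\sigma^2=1/(\lambda_*R_*)$. The integrals against $w$ in (3.4) and (3.6) therefore cancel, up to
$$C\varepsilon^{-1}\big(1+r_n/h+|z-\xi|/h^2\big).$$
The mean of this error is $o(1/h)$, by (3.2) and $r_n=o(\varepsilon)$.

It remains to bound the two hyperbolic tangents in (3.4). Near $\xi$ one has $m_0=k_h*(e^\theta)'$, so
$$|m_0|\le(1-\varepsilon)L_*e^{r_n}\le(1-\varepsilon/2)L_* .$$
Each hyperbolic tangent is therefore at least $\tanh(L_*/2)-\varepsilon^{-1}\sup_{|y-\xi|\le2h}|\nu(y)|$. Integration by parts and Doob's inequality on $[\xi-3h,\xi+3h]$ bound the mean of this supremum by $Ch^{-2}(h/n)^{1/2}=C\varepsilon B^{-3/2}$.

Consequently (3.5) is at least
$$2\sigma^2\tanh(L_*/2)-CB^{-3/2}-CBB_1^{-2/3}-o(1).$$
Choosing first $B$ and then $B_1$ large proves (3.3). ∎

**PROOF OF THEOREM 3.1.** The quantity $D_n(1,L)$ is nonincreasing in $L$. Lemma 3.1 with $\varepsilon=\max(\varepsilon_n,n^{-1/8})$ therefore gives the upper bound.

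Theorem 2.1 with $\beta=1$ and a large constant $\Omega$ gives $D_n(1,L_n)\ge cn^{1/2}$. This is the required lower bound when $\varepsilon_n<B_1n^{-1/8}$. For the remaining $n$, either hypothesis implies $r_n=o(\varepsilon_n)$, and Lemma 3.2 applies. ∎

## 4. EXACT DEFICIENCY BELOW ONE DERIVATIVE

**THEOREM 4.1.** *Let $1/2<\beta<1$ and $L>0$. Then*
$$\lim_{n\to\infty}\Big(\frac{\log n}n\Big)^{1/2}D_n(\beta,L)=\frac1{\pi R_*\{J_*(1-\beta)\}^{1/2}} .$$
*Any smaller constant is guaranteed asymptotically by $Q_n(\hat p)$ with a suitable kernel and bandwidth.*

In this range the smoothness affects only the constant, and $L$ has no effect on the limit. Without censoring the constant is $\pi^{-1}\{p(1-p)(1-\beta)\}^{-1/2}$.

The upper bound requires a prior whose posterior mean imitates the flat-top estimator. The prior is built in three lemmas. Fix $0<\gamma<1-\beta$ and a kernel satisfying (K.1) with $\gamma\omega_K^2<1-\beta$. Choose
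$$0<\eta<\min\{1/20,\ \beta/2-1/4,\ (1-\beta-\gamma\omega_K^2)/10\},$$
and put
$$A=n^{\eta-1/4},\quad \delta=n^{-\eta-1/2},\quad a=\frac{\delta^\beta}{\log n},\quad v=\frac\sigma{n^{1/2}},\quad \Omega=(\gamma\log n)^{1/2}.$$
Let $I=[\xi_0-2A,\xi_0+2A]$, and let $\phi$ be the $N(0,v^2)$ density. A variable is called *negligible* if it is $\tilde O(n^{-3/4-c})$ for some $c>0$. The sign $\simeq$ denotes equality up to a negligible term.

**LEMMA 4.1.** *For large $n$ there are hazards $\lambda^t=\lambda_0e^{\theta^t}$, $t\in I$, satisfying*
$$\theta^t(x)=-\int_{\xi_0}^t\frac{\lambda^u(u)}{J^u}\,\frac{1\{x\le u\}}{R^u(x)}\,du,\qquad J^u=\int_0^u\frac{\lambda^u}{R^u}\,dx, \tag{4.1}$$
*where $R^u$ is the function $R$ under $\lambda^u$. The function $\theta^t(x)$ is $O(A)$ and is Lipschitz in $(t,x)$, uniformly in $n$. The $p$-quantile of $\lambda^t$ is $t$.*

**PROOF.** On the unit ball of $C(I\times[0,\tau])$, the coefficient $\lambda^u(u)/\{J^uR^u(x)\}$ is bounded and Lipschitz as a functional of $\theta$. The right side of (4.1) thus has norm $O(A)$ and Lipschitz constant $O(A)$, so it has a fixed point. Joint Lipschitz continuity follows from (4.1), because $1/R^u$ is Lipschitz in $x$. Finally,
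$$\frac d{dt}\Lambda^t(t)=\lambda^t(t)+\int_0^t\lambda^t\,\partial_t\theta^t\,dx=0,$$
and $\Lambda^t(t)=-\log(1-p)$ at $t=\xi_0$. ∎

Let $y_j=j\delta$, $e_j(x)=(1-|x-y_j|/\delta)_+$ and $\psi_j=e_j-e_{j+1}$. For signs $s=(s_j)$ indexed by the $y_j\in I$, define
$$\lambda^{t,s}=\lambda^t(1+b_s),\qquad b_s=a\sum_js_j\psi_j .$$
The function $\log(\lambda^{t,s}/\lambda_0)$ has supremum $O(A+a)=o(r_n)$ and $\beta$-Hölder constant $O(A^{1-\beta}+a\delta^{-\beta})=o(1)$. So these hazards belong to $\Sigma_n(\beta,L)$ for large $n$.

Each $\psi_j$ has integral zero, so the primitive of $b_s$ is $O(a\delta)$. Integration by parts shows that, under $\lambda^{t,s}$,
$$\|\Lambda-\Lambda^t\|_\infty+\|R-R^t\|_\infty+|\xi-t|=O(a\delta)=O(n^{-3/4-\eta}). \tag{4.2}$$
Let $P_0$ be the joint law of $(t,s,\mathcal D)$ when $t$ has the prior $\varpi$ on $[\xi_0-A,\xi_0+A]$ and the signs are fair, independent, and independent of $t$. The martingales $M$ and $W$ are always those of the hazard $\lambda^{t,s}$.

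**LEMMA 4.2.** *Under $P_0$, the conditional law of $t$ given $(s,\mathcal D)$ is within $\tilde O(n^{\eta-1/4})$ of $N(\hat\xi,v^2)$ in total variation. Moreover,*
$$E_0[\hat\xi-t\mid s,\mathcal D]\simeq\lambda_*^{-1}(\phi*W-W)(\hat\xi).$$

**PROOF.** Put $\sigma_t^2=J^t/\lambda^t(t)^2$. This is Lipschitz in $t$ and equals $\sigma^2+O(A)$. By (4.1) and (4.2), $\sigma_t^2\dot\ell/n\simeq-W(t)/\lambda^t(t)$. By Lemma 1.1(c) and (4.2), $\hat\xi-t\simeq-W(\hat\xi)/\lambda^t(t)$. Therefore
$$\hat\xi-t\simeq\frac{\sigma_t^2}n\dot\ell+\frac{W(t)-W(\hat\xi)}{\lambda_*}. \tag{4.3}$$
In particular,
$$\dot\ell+\varpi'/\varpi=(\hat\xi-t)/v^2+e,\qquad e=\tilde O(n^{1/4+\eta}).$$

Let $\chi$ be measurable with $|\chi|\le1$. Stein's equation
$$f'(u)+v^{-2}(\hat\xi-u)f(u)=\chi(u)-(\phi*\chi)(\hat\xi)$$
has a Lipschitz solution with $|f|\le(2\pi)^{1/2}v$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Applying (1.4) conditionally on $s$ gives
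$$\big|E_0[\chi(t)\mid s,\mathcal D]-(\phi*\chi)(\hat\xi)\big|\le Cv\,E_0\big[\,|e|\;\big|\;s,\mathcal D\big].$$
The right side does not depend on $\chi$, and the first claim follows.

Next apply (1.4) with $f(t)=\sigma_t^2$. It shows that the first term on the right of (4.3) has conditional mean $\tilde O(1/(nA))$, which is negligible. For the second term, consider
$$\chi(u)=\hat\Lambda(u)-\hat\Lambda(\hat\xi)-\lambda^{\hat\xi}(\hat\xi)(u-\hat\xi),$$
which depends only on the data. By Lemma 1.1 and (4.2), uniformly for $|u-\hat\xi|\le n^{\eta-1/2}$,
$$\chi(u)\simeq W(u)-W(\hat\xi)=\tilde O(n^{\eta/2-3/4}).$$
The mass outside this window can be discarded under both the posterior and the normal law. The first claim now gives
$$E_0[W(t)-W(\hat\xi)\mid s,\mathcal D]\simeq(\phi*\chi)(\hat\xi)\simeq(\phi*W-W)(\hat\xi).\qquad∎$$

Under $P_0$, then, the posterior mean acts like a Gaussian smoother. The prior is now tilted so as to cancel the smoothing at frequencies up to $\Omega/v$. Put
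$$\mu(\omega)=\kappa(v\omega/\Omega)-\kappa(v\omega\log n).$$
For large $n$ this function is $[0,1]$-valued, equals 1 on $2/\log n\le|v\omega|\le\Omega$, and is supported in $1/\log n\le|v\omega|\le\omega_K\Omega$.

Let $\Gamma$ have Fourier transform $\mu(\omega)(1-e^{-v^2\omega^2/2})$. With $\alpha=(na\delta R_*\lambda_*)^{-1}$, let $g$ and $\varrho$ be the real functions whose transforms are supported in the support of $\mu$ and which satisfy
$$g''=-\Gamma,\qquad -v^2\,\phi*\varrho'=\alpha g .$$
Define $\Theta=\sum_js_j\,\varrho(t-y_j)$.

**LEMMA 4.3.** *Uniformly in $s$ and in real $t$, $\Theta=O(n^{-2\eta})$. Moreover,*
$$E_0[(\hat\xi-t)\Theta\mid\mathcal D]\simeq\lambda_*^{-1}E_0[(\Gamma*W)(\hat\xi)\mid\mathcal D].$$

**PROOF.** Rescale the frequency by $v$. On the support of $\mu$, each derivative of $\mu$ or of a power of the frequency is bounded by a power of $\log n$, and $e^{v^2\omega^2/2}\le n^{\gamma\omega_K^2/2}$. Fourier inversion and repeated integration by parts give, for all $i$ and $m$,
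$$|g^{(i)}(x)|\le\frac{\tilde O(v^{1-i})}{(1+|x|/v)^m},\qquad |\varrho(x)|\le\frac{\tilde O(\alpha n^{\gamma\omega_K^2/2})}{(1+|x|/v)^m}. \tag{4.4}$$
Now $\alpha=\tilde O(n^{(\beta-1)/2+2\eta})$ and $v/\delta=O(n^\eta)$. Hence
$$\sum_j|\varrho(t-y_j)|=\tilde O\big(n^{(\beta-1+\gamma\omega_K^2)/2+3\eta}\big)=O(n^{-2\eta}),$$
which is the first claim.

By Lemma 4.2, replacing the posterior of $t$ by $N(\hat\xi,v^2)$ changes $E_0[(\hat\xi-t)\Theta\mid s,\mathcal D]$ by $\tilde O(n^{-1/2}n^{-2\eta}n^{\eta-1/4})$, which is negligible. Gaussian integration by parts then gives
$$E_0[(\hat\xi-t)\Theta\mid s,\mathcal D]\simeq\alpha\sum_js_j\,g(\hat\xi-y_j). \tag{4.5}$$

Given $t$, $\mathcal D$ and the other signs, the mean of $s_j$ is the hyperbolic tangent of half the log likelihood ratio between $s_j=1$ and $s_j=-1$. With $b^\circ=b_s-as_j\psi_j$, this half ratio is
$$\frac12\int\log\frac{1+b^\circ+a\psi_j}{1+b^\circ-a\psi_j}\,dN-a\int\psi_jY\lambda^t\,dx=a\int\psi_j\,dM+\tilde O(na^2\delta).$$
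Here $a\int\psi_j\,dM=\tilde O(a(n\delta)^{1/2})$ and $na^2\delta\le1$. Since $|\tanh x-x|\le x^2$, the conditional mean of $s_j$ has the same expansion.

The coefficients $g(\hat\xi-y_j)$ in (4.5) depend only on $\mathcal D$. After conditioning on $\mathcal D$, each $s_j$ can therefore be replaced by $a\int\psi_j\,dM$. By (4.4), the total error is
$$\tilde O\big(\alpha v^2\delta^{-1}\,na^2\delta\big)=\tilde O\big(a/(n\delta)\big)=\tilde O\big(n^{-(1+\beta)/2+(1-\beta)\eta}\big),$$
which is negligible.

Finally, fix $y$ with $|y-\xi_0|\le3A/2$. Since $(\Gamma*W)(y)=-\int g'(y-x)\,dW(x)$,
$$\alpha a\sum_jg(y-y_j)\int\psi_j\,dM-\frac{(\Gamma*W)(y)}{\lambda_*}=\frac1{n\lambda_*}\int f_y\,dM, \tag{4.6}$$
where
$$f_y(x)=\frac1{\delta R_*}\sum_jg(y-y_j)\psi_j(x)+\frac{g'(y-x)}{R(x)}.$$
Summation by parts turns the last sum into the linear interpolant of the values $g(y-y_j)-g(y-y_j+\delta)$. By (4.4), the end effects are smaller than any power of $n$. Also $R(x)=R_*+O(A+|x-y|)$. Thus
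$$|f_y(x)|\le\tilde O(\delta/v+A)(1+|x-y|/v)^{-2}=\tilde O(n^{-\eta})(1+|x-y|/v)^{-2}.$$
Bernstein's inequality shows that (4.6) is $\tilde O(n^{-3/4-\eta})$. It is Lipschitz in $y$ with a polynomially bounded constant, so a grid argument makes this bound uniform in $y$. Taking $y=\hat\xi$ completes the proof. ∎

**PROOF OF THEOREM 4.1.** Since $E_0\Theta=0$ and $\sup|\Theta|\to0$, the law $dP=(1+\Theta)\,dP_0$ comes from a prior on $\Sigma_n(\beta,L)$. For this prior,
$$E\big(E[\hat\xi-\xi\mid\mathcal D]\big)^2=E_0\frac{\big(E_0[(1+\Theta)(\hat\xi-\xi)\mid\mathcal D]\big)^2}{E_0[1+\Theta\mid\mathcal D]}.$$
Put $Z=(\phi+\Gamma)*W-W$. By (4.2), Lemmas 4.2 and 4.3, Jensen's inequality and (1.3),
$$D_n(\beta,L)\le(1+o(1))\frac{n^2}{J_*}\,E_0Z(\hat\xi)^2+O(n^{1/2-c}). \tag{4.7}$$

Write $Z(y)=\int k(y-x)\,dW(x)$, where $k(z)=\int_{-\infty}^z(\phi+\Gamma)-1\{z\ge0\}$. This function satisfies the bound for $g'$ in (4.4). Its Fourier transform has modulus $(1-\mu)(1-e^{-v^2\omega^2/2})/|\omega|$, so
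$$\|k\|_2^2\le\frac v{\pi\Omega}+O\Big(\frac v{(\log n)^3}\Big). \tag{4.8}$$

To handle the random argument $\hat\xi$, fix $(t,s)$ and put
$$\rho=n^{\eta-1/2},\qquad \tilde\xi=t-W(t-\rho)/\lambda^t(t).$$
Then $\hat\xi-\tilde\xi=\tilde O(n^{\eta/2-3/4})$. Since $\|\phi+\Gamma\|_1=\tilde O(1)$, Lemma 1.1(a) gives $Z(\hat\xi)\simeq Z(\tilde\xi)$. Also $\tilde\xi-t=\tilde O(n^{-1/2})$, so the range $x\le t-\rho$ makes a negligible contribution to $Z(\tilde\xi)$.

On the remaining range the integrand $k(\tilde\xi-x)$ is predictable. The second moment of that part is
$$E\int_{t-\rho}^\tau k(\tilde\xi-x)^2\frac{Y(x)\lambda^{t,s}(x)}{n^2R(x)^2}\,dx\le(1+o(1))\frac{\lambda_*}{nR_*}\|k\|_2^2+O(n^{-2}).$$
Combining this with (4.7) and (4.8) gives
$$D_n(\beta,L)\le\frac{1+o(1)}{\pi R_*J_*^{1/2}}\Big(\frac n{\gamma\log n}\Big)^{1/2}.$$
Letting $\gamma$ increase to $1-\beta$ proves the upper bound.

For the lower bound, apply Theorem 2.1 with $\Omega^2=\gamma\log n$, where now $1-\beta<\gamma<1$. The negative term there is $n^{1-(\beta+\gamma)/2+o(1)}=O(n^{1/2-c})$. Letting $\gamma$ decrease to $1-\beta$ and $\omega_K$ decrease to 1 completes the proof. ∎

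The upper bounds in Theorems 3.1 and 4.1 hold even when $H$ is known, and they carry over to any larger class of hazards. The estimators that attain them are tuned to the class: the kernel estimator uses $J_*$ and the smoothness parameters, while (3.1) uses $\lambda_0$, $L_*$, $L$ and constants that depend on the class and on $H$. Data-driven tuning, exponents $\beta\le1/2$, censoring distributions with atoms in $[0,\tau]$, and the exact constants in Theorem 3.1 are not treated here.
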